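# Trading without Risk in an Inefficient Market and Its Application to Vovk's Outer Measure

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when a trader who never runs into debt can profit from an inefficient market with continuous prices. If iterated limits of simple strategies are allowed, the superhedging price of every nonnegative Borel payoff equals the supremum of its expectations under martingale laws. In particular, the trader can become infinitely rich on a Borel event exactly when every efficient market gives this event probability zero. For Vovk's outer measure, and for its modification by Perkowski and Prömel, this duality is false: we exhibit an event of outer measure 1 that has probability 0 under every martingale law. We also show that these two outer measures differ.

## 1 Introduction

A market is efficient if the current price is an unbiased forecast of future prices. The game-theoretic approach of Shafer and Vovk [11] tests this property by trading. It asks whether somebody can make money without risking a debt.

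Trunov and V'yugin [13] built such a trader from calibrated forecasts. He gains whenever a certain checking rule selects sufficiently many steps. Much more is now known about calibration with checking rules (see, for example, [6]), but a family of rules yields only a sufficient condition for a gain. The underlying question is whether *every* inefficiency can be exploited. For binary outcomes in discrete time the answer is positive, by theorems of Ville [14] and Vovk [15]. We study short-term trading, where the trader may act as often as he likes.

Fix $d\ge1$ and $k\ge0$. Let $\Omega$ be the space of continuous paths $\omega=(S,Z):[0,1]\to\mathbb R^d\times\mathbb R^k$ with $\omega(0)=0$, equipped with the uniform norm and the natural filtration $(\mathcal F_t)$. Here $S$ records the price changes of $d$ stocks, and $Z$ is side information. *Speculator* starts at time $\tau_0=0$ with capital $K_0$.

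**FOR** $i=0,1,\dots$, as long as $\tau_i<1$

- *Speculator* chooses a position $M_i\in\mathbb R^d$ and a stopping time $\tau_{i+1}\in[\tau_i,1]$.
- *Market* continues the path up to time $\tau_{i+1}$.
- For $t\in[\tau_i,\tau_{i+1}]$ the capital is $K_t=K_{\tau_i}+M_i\cdot(S_t-S_{\tau_i})$.

**ENDFOR**

The strategy and its capital process $K$ are *simple* if each $M_i$ is bounded and $\mathcal F_{\tau_i}$-measurable, and the loop ends after finitely many steps on every path. They are *defensive* if $K_t(\omega)\ge0$ for all $t$ and $\omega$.

The price of a payoff $F:\Omega\to[0,\infty]$ is the infimum of the initial capitals needed to obtain at least $F$ on every path. Three versions are in use. In each of them the $K^n$ are defensive simple capital processes.

1. $\pi_\Sigma(F)$ is the infimum of $\sum_nK^n_0$ subject to $\sum_nK^n_1\ge F$. This is Vovk's outer measure [16].
2. $\pi_1(F)$ is the infimum of $\lambda$ subject to $K^n_0=\lambda$ and $\liminf_nK^n_1\ge F$. This is the version of Perkowski and Prömel [10].
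3. $\pi(F)$ is the infimum of $X_0$ subject to $X\in\mathcal C$ and $X_1\ge F$. Here $\mathcal C$ is the smallest class of processes that contains the defensive simple capital processes and is closed under pointwise $\liminf$ of sequences. This closure is used by Shafer and Vovk [12].

The price of an event is the price of its indicator.

An *efficient market* is a probability law $Q$ on $\Omega$ under which $S$ is a local martingale. Let $\mathcal M$ be the set of these laws. Under any of them, a defensive simple capital process is a supermartingale. By Fatou's lemma, the inequality $E_QX_1\le X_0$ extends to all $X\in\mathcal C$. Hence, for Borel $F$,
$$
\sup_{Q\in\mathcal M}E_QF\;\le\;\pi(F)\;\le\;\pi_1(F)\;\le\;\pi_\Sigma(F).\tag{1}
$$
The duality problem asks which of the three prices equal the left-hand side.

Dualities of this kind are known under restrictions on the payoff or on the paths. Vovk [16] and Beiglböck et al. [4] treated events and payoffs that are invariant under changes of time. Vovk [17] treated lower semicontinuous payoffs, for one stock and a broad definition of the price. Bartl, Kupper, Prömel and Tangpi [2] treated lower limits of continuous payoffs on $\sigma$-compact sets of paths. Bartl, Kupper and Neufeld [1] reached Borel payoffs by using iterated limits, again on $\sigma$-compact sets. Cheridito et al. [5] obtained a Borel duality for markets with jumps. As far as we know, the problem for arbitrary Borel events in $\Omega$ was open for each of the three prices.

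We solve it for all three. Section 2 proves that the first inequality in (1) is always an equality. Section 3 shows that each of the other two can be strict, with the largest possible gap:

| Event | $\sup_Q Q$ | $\pi$ | $\pi_1$ | $\pi_\Sigma$ |
|---|---|---|---|---|
| $A_0$ | 0 | 0 | 0 | 1 |
| $A$ | 0 | 0 | 1 | 1 |

Both events describe an extreme failure of calibration. A fixed checking rule selects infinitely many gambles at even odds, and all of them are won.

## 2 Constructing defensive strategies

**Theorem 1.** *For every Borel function $F:\Omega\to[0,\infty]$,*
$$
\pi(F)=\sup_{Q\in\mathcal M}E_QF .
$$

*Proof.* We first hedge payoffs with compact support, and then apply Choquet's capacitability theorem. Capacitability was used for similar purposes in [15, 1, 5], and discretization of the path in [7, 17]. The additional step here is to freeze the approximating markets when they move away from the support. This removes the need for a $\sigma$-compact space of paths.

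For $H\subseteq\Omega\times[0,\infty)$ put
$$
F_H(\omega)=\sup\{r:(\omega,r)\in H\},\qquad \gamma(H)=\pi(F_H),
$$
where $\sup\emptyset=0$. Below, $|\cdot|$ is the maximum norm of a vector, $|\cdot|_1$ is its $\ell_1$ norm, and $\|\omega\|=\max_t|\omega(t)|$.

**Lemma 1.** *If $C\subseteq\Omega\times[0,\infty)$ is compact, then*
$$
\inf\{\gamma(U):U\supseteq C,\ U\text{ open}\}\le\sup_{Q\in\mathcal M}E_QF_C .
$$

*Proof.* We may assume that $C\neq\emptyset$. Let $\Gamma$ be its projection to $\Omega$, and let $R>0$ bound its second coordinate. For $\delta>0$ and $y\in\Omega$ define
$$
g_\delta(y)=\sup\{r:(\omega,r)\in C\text{ for some }\omega\text{ with }\|y-\omega\|\le2\delta\}.
$$
By compactness, $g_\delta$ is upper semicontinuous and decreases to $F_C$ as $\delta\downarrow0$.

Choose $N$ so that every path in $\Gamma$ oscillates by at most $\delta$ on every interval of length $1/N$. Choose an integer $q\ge2$ so large that $\rho=\delta/q$ satisfies $NR\rho\le3\delta^2$.

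Consider the following finite game. *Market* starts from $y_0=0$ and picks points $y_1,\dots,y_N\in\rho\mathbb Z^{d+k}$ with $|y_{i+1}-y_i|\le3\delta$. We identify this sequence with the path $y$ that interpolates it linearly at the times $i/N$. Let $s_i$ be the price part of $y_i$.

Put $V_N=g_\delta(y)$. Going backwards, let $V_i(y_0,\dots,y_i)$ be the maximal mean of $V_{i+1}$ over the distributions of $y_{i+1}$ under which $s_{i+1}$ has mean $s_i$. Then $0\le V_i\le R$. Linear programming duality gives vectors $M_i=M_i(y_0,\dots,y_i)$ such that
$$
V_i+M_i\cdot(s_{i+1}-s_i)\ge V_{i+1}\tag{2}
$$
for every permitted move. All price increments with coordinates $\pm3\delta$ are permitted, so
$$
3\delta|M_i|_1\le V_i\le R.\tag{3}
$$

In the original game, let $y_i$ be $\omega(i/N)$ rounded down to the lattice in each coordinate. *Speculator* starts with capital $V_0+\delta$ and holds $M_i$ on $(i/N,(i+1)/N]$. He stops trading for good if $|\omega(t)-\omega(i/N)|$ reaches $2\delta$ during this interval.

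Until he stops, the lattice moves are permitted. By (3), rounding costs at most $|M_i|_1\rho\le\delta/N$ per step, so (2) gives $K_{i/N}\ge V_i$. Within a step he loses at most $2\delta|M_i|_1\le V_i$. Thus the strategy is simple and defensive.

Let $U_\delta$ be the open set of pairs $(\omega',r')$ such that $\|\omega'-\omega\|<\delta/2$ and $|r'-r|<\delta$ for some $(\omega,r)\in C$. On such a path $\omega'$ *Speculator* never stops. The rounded path satisfies $\|y-\omega\|\le\rho+\delta/2+\delta\le2\delta$, and so $K_1(\omega')\ge g_\delta(y)\ge r>r'-\delta$. Therefore
$$
\gamma(U_\delta)\le V_0+2\delta.\tag{4}
$$

It remains to compare $V_0$ with an efficient market. The maximizing distributions define a law of $y$ under which $(s_i)$ is a martingale and $g_\delta$ has mean $V_0$. Freeze $y$ at the first time $i/N$ at which no path of $\Gamma$ is within $2\delta$ of $y$ on $[0,i/N]$. Denote the resulting law by $P_\delta$. Freezing preserves the martingale property and does not affect paths with $g_\delta>0$. Hence $E_{P_\delta}g_\delta\ge V_0$.

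The finite support of $P_\delta$ lies within $5\delta$ of the compact set
$$
\Gamma^*=\{\omega(\cdot\wedge t):\omega\in\Gamma,\ t\in[0,1]\}.
$$
Move each atom to a nearest point of $\Gamma^*$. Since the laws on $\Gamma^*$ form a weakly compact set, $P_\delta$ converges weakly to a law $Q$ on $\Gamma^*$ along some sequence $\delta\to0$.

Let $s<t$, and let $\varphi$ be a continuous function of the path on $[0,s]$ with $|\varphi|\le1$. Rounding $s$ and $t$ up to grid times gives
$$
|E_{P_\delta}[\varphi\,(S_t-S_s)]|\le6\delta.
$$
The paths are uniformly bounded, so $E_Q[\varphi\,(S_t-S_s)]=0$. Thus $Q\in\mathcal M$.

For each fixed $\delta'>0$, upper semicontinuity gives, along our sequence,
$$
\limsup_\delta E_{P_\delta}g_\delta\le\limsup_\delta E_{P_\delta}g_{\delta'}\le E_Qg_{\delta'} .
$$
Letting $\delta'\downarrow0$ and using (4) proves the lemma. $\square$

We now check that $\gamma$ is a capacity in the sense of Appendix A.1. It is monotone, and it is finite on compact sets.

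Let $H_n\uparrow H$, and suppose that $\sup_n\gamma(H_n)<\infty$. Choose $X^n\in\mathcal C$ with $X^n_1\ge F_{H_n}$ and $X^n_0\le\gamma(H_n)+1/n$. The process $X=\liminf_nX^n$ belongs to $\mathcal C$ and satisfies $X_1\ge F_H$. Hence
$$
\gamma(H)=\lim_n\gamma(H_n).\tag{5}
$$
If the supremum is infinite, (5) follows from monotonicity.

For compact $C$, Lemma 1 and (1) give
$$
\inf_{U\supseteq C\text{ open}}\gamma(U)\le\sup_{Q\in\mathcal M}E_QF_C\le\gamma(C).
$$
Both inequalities are therefore equalities, and $\gamma$ is a capacity.

Apply Choquet's theorem to the Borel set $H=\{(\omega,r):r\le F(\omega)\}$, for which $F_H=F$. We obtain
$$
\pi(F)=\sup_{C\subseteq H\text{ compact}}\gamma(C)
=\sup_C\sup_{Q\in\mathcal M}E_QF_C\le\sup_{Q\in\mathcal M}E_QF .
$$
The reverse inequality is part of (1). $\square$

Taking $F=\infty$ on an event and $F=0$ elsewhere gives the exact condition for a gain without risk.

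**Corollary 1.** *For every Borel event $D\subseteq\Omega$, exactly one of the following holds.*

1. *Some efficient market produces $D$ with positive probability.*
2. *Some $X\in\mathcal C$ has $X_0\le1$ and $X_1=\infty$ everywhere on $D$.*

## 3 Applications to short-term trading

Lemma 1 uses a single simple strategy. Limits entered the proof of Theorem 1 only through (5). We now show that neither a countable sum nor a single limit can replace them. We take one stock and no side information. The same examples work for all $d$ and $k$, since *Market* can keep the other coordinates at zero.

### 3.1 Repeated gambles for a rise

For $j\ge1$, call the interval $[2^{-j},2^{-j+1}]$ *session $j$*. Sessions with larger numbers come earlier. Divide session $j$ into *slots*
$$
[\,2^{-j+1}-2^{-j-l},\ 2^{-j+1}-2^{-j-l-1}\,],\qquad l=0,1,\dots
$$
The *gamble* of session $j$ starts with capital $1/2$ and holds $2^{j+l}$ shares during slot $l$. It ends when its capital $Y$ reaches 0 or 1. It is *won* if $Y$ reaches 1 in some slot. Our checking rule selects the *active* sessions, those in which the price is not constant. Define the Borel events
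$$
\begin{aligned}
A&=\{\text{infinitely many sessions are active, and the gamble is won in each of them}\},\\
A_0&=\{\omega\in A:\text{ each of these gambles is won in slot }0\}.
\end{aligned}
$$

Let $K^{J,L}$ start with capital $\varepsilon>0$. In each of the sessions $J,J-1,\dots,1$ it invests its whole capital in the gamble, and it closes the position after slot $L$ at the latest. This strategy is simple and defensive. If $N_J$ of these sessions are active, then $\lim_LK_1^{J,L}=\varepsilon2^{N_J}$ on $A$, and $K_1^{J,0}=\varepsilon2^{N_J}$ on $A_0$. Letting $J\to\infty$ and using (1), we get
$$
\pi(A)=0,\qquad \pi_1(A_0)=0,\qquad Q(A)=0\ \text{ for all }Q\in\mathcal M.\tag{6}
$$

For the lower bounds we need a family of random markets concentrated on $A$. We describe them through $Y$. In slot $l$ of session $j$, the price increments are $2^{-j-l}$ times the increments of $Y$.

A *phase of order $i\ge1$* is a Brownian motion $B$ started at $2^{-i}$ and stopped at the first time $\zeta$ when it reaches $2^{-i-1}$ or 1. Accordingly, the phase ends *down* or *up*.

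A *schedule* is a sequence $(v_1,\dots,v_n)$, where $v_1,\dots,v_{n-1}$ are positive rationals and $v_n=\infty$. A phase with this schedule occupies $n$ consecutive slots. In the $q$th of them, parametrized linearly by $s\in[0,1]$, we set
$$
Y=B\Bigl(v_1+\dots+v_{q-1}+\min\Bigl\{v_q,\frac{s}{1-s}\Bigr\}\Bigr).\tag{7}
$$

A *type* $c$ is a nonempty finite list of schedules. Its length $r=|c|$ is its *level*. In a session of type $c$, independent phases of orders $1,\dots,r$ are run one after another with these schedules, beginning in slot 0. The first $r-1$ phases are conditioned to end down, and the last is conditioned to end up. The price is then constant until the session ends. For unconditioned phases, this pattern of outcomes has a probability $p_r>0$ that depends only on $r$. In particular, $p_1=1/3$. There are countably many types.

A *code* is an infinite sequence $z=((x_1,c_1),(x_2,c_2),\dots)$, where $1\le x_1<x_2<\cdots$ are session numbers and the $c_i$ are types. A *word* is a finite initial segment of a code, possibly empty. Let $z^{(i)}$ be the code obtained by deleting the first $i$ entries of $z$.

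Under the law $P_z$, the sessions $x_i$ are independent and have types $c_i$, and the price is constant in all other sessions. Since $0<Y\le1$, the price oscillates by at most $2^{-j-l}$ in slot $l$ of session $j$, and by at most $2^{-j+1}$ in the whole session. So $P_z$ is a law on $\Omega$, and $P_z(A)=1$. Write $E_z$ for its expectation.

The same bound shows that $z\mapsto P_z$ is weakly continuous in the product topology on codes. Consequently, $z\mapsto E_zF$ is Borel for every bounded Borel $F$.

Let $K$ be a simple capital process with values in $[0,1]$. We shall use two facts.

**(a)** An unconditioned phase that is independent of the past does not change the expectation of $K$. Indeed, $K$ is a bounded local martingale during the phase.

**(b)** For every code $z$, we have $E_{z^{(i)}}K_1\to K_0$ as $i\to\infty$. To see this, let $t_i$ be the end of session $x_{i+1}$. Under $P_{z^{(i)}}$ the path has the same law as under $P_z$ up to $t_i$, and is constant afterwards. Thus $E_{z^{(i)}}K_1=E_zK_{t_i}$. Since $t_i\to0$, bounded convergence applies.

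Any defensive simple $K$ with $K_0<1$ can be *truncated* by stopping it when it reaches 1. The truncated process takes values in $[0,1]$, and its final value is at least $\min(K_1,1)$.

### 3.2 Trading with countably many accounts

Suppose that $K^0,K^1,\dots$ are defensive simple capital processes with $\sum_nK^n_0=\lambda<1$ and $\sum_nK^n_1\ge1$ on $A_0$. Fix $\eta>0$. By merging consecutive processes into finite groups, we may assume that $K^n_0\le\eta6^{-n}$ for $n\ge1$. Truncate every process. The sum of the final values is still at least 1 on $A_0$.

Identify an infinite set $X=\{x_1<x_2<\cdots\}$ with the code in which every type consists of the single schedule $(\infty)$. Then $P_X(A_0)=1$. Consider the Borel property
$$
E_XK^n_1\le K^n_0+\eta6^{-n}.\tag{8}
$$
By (b), every infinite set has an infinite subset satisfying (8). So the Galvin–Prikry theorem (Appendix A.2) gives infinite sets $X_0\supseteq X_1\supseteq\cdots$ such that every infinite subset of $X_n$ satisfies (8) with index $n$.

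Choose $x_1<x_2<\cdots$ with $x_{n+1}\in X_n$, and let $X$ be the set of these numbers. Then $X^{(n)}\subseteq X_n$. The sessions $x_n,\dots,x_1$ arise from unconditioned phases by conditioning on an event of probability $3^{-n}$. Hence (a) and (8) give
$$
E_XK^n_1\le3^nE_{X^{(n)}}K^n_1\le3^n(K^n_0+\eta6^{-n}).
$$
Summing over $n\ge0$ yields $1\le\lambda+3\eta$, which is false for small $\eta$. Together with (6), this proves the following statement.

**Proposition 1.** *The event $A_0$ satisfies $\pi_1(A_0)=0$ and $\pi_\Sigma(A_0)=1$.*

### 3.3 Trading with a single limit

**Theorem 2.** *The event $A$ has probability 0 in every efficient market, but $\pi_1(A)=\pi_\Sigma(A)=1$.*

*Proof.* By (1) and (6), it suffices to prove that $\pi_1(A)\ge1$.

The plan is as follows. If a sequence of strategies succeeds on $A$, a category argument produces final stretches of sessions on which all its sufficiently late members succeed. *Market* tries to produce one of these stretches by fair play, and repeats the attempt until he is lucky. Every failed attempt must be turned into a won gamble, so that the path stays in $A$. The first lemma shows that he can do this at almost no cost.

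**Lemma 2.** *Let $K$ be a simple capital process with values in $[0,1]$. Fix a law of the path up to the beginning of some slot, an order $i$, and $\varepsilon>0$. There is a schedule such that an independent phase of order $i$, run from that slot and conditioned to end up, increases the expectation of $K$ by at most $\varepsilon$.*

*Proof.* Let $j$ be the number of the session, and fix $0<\delta<1$. We construct the schedule for the unconditioned phase.

Suppose that $v_1,\dots,v_{q-1}$ have been chosen and that the next slot has number $l$. Tentatively take $v_q=\infty$. Let $\sigma$ be the infimum of the values $s/(1-s)$, $0<s<1$, at which *Speculator*'s position exceeds $\delta2^{j+l}$ in absolute value. Put $\sigma=\infty$ if there are none.

If $P(\sigma<\infty)\le\delta$, keep $v_q=\infty$ and finish. Otherwise let
$$
v=\inf\{u:P(\sigma\le u)\ge\delta\}<\infty,
$$
choose a rational $v_q\in(v,v+\delta2^{-q})$, and continue. The path is unchanged up to the clock value $v_q$. So in this case the position exceeds $\delta2^{j+l}$ in absolute value during the slot with probability at least $\delta$.

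The construction must finish. Otherwise (7) defines a random continuous price path on the whole session, which we continue as a constant. With probability at least $\delta$, the threshold $\delta2^{j+l}$ is then exceeded in infinitely many slots. This is impossible, because a simple strategy takes finitely many positions on each path.

For the resulting schedule, let $\theta_u$ be the position at Brownian time $u$, divided by the number $2^{j+l}$ of the current slot. The increment of the capital over the phase is $\Delta K=\int_0^\zeta\theta_u\,dB_u$. Since $K$ takes values in $[0,1]$,
$$
E\Delta K=0,\qquad E\int_0^\zeta\theta_u^2\,du=E(\Delta K)^2\le1.
$$
By construction, $P(|\theta_u|>\delta)\le\delta$ outside a set of times $u$ of Lebesgue measure at most $\delta$. Therefore
$$
E\int_0^\zeta \mathbf 1\{|\theta_u|>\delta\}\,du\le\psi(\delta):=\delta+\int_0^\infty\min\{\delta,P(\zeta>u)\}\,du.
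$$
Since $E\zeta<\infty$, we have $\psi(\delta)\to0$ as $\delta\to0$.

Put $a=2^{-i-1}$. Conditioning the phase to end up multiplies its law by the density $(B_\zeta-a)/a$. The Itô isometry and the Cauchy–Schwarz inequality give
$$
E(\Delta K\mid\text{up})=\frac1aE\bigl[\Delta K\,(B_\zeta-B_0)\bigr]
=\frac1aE\int_0^\zeta\theta_u\,du\le\frac{\delta E\zeta+\sqrt{\psi(\delta)}}a .
$$
This is at most $\varepsilon$ for small $\delta$. $\square$

Now suppose that $K^1,K^2,\dots$ are defensive simple capital processes with $K^n_0=\lambda<1$ and $\liminf_nK^n_1\ge1$ on $A$. Truncate them, fix $0<\eta<1/2$, and put
$$
D_N=\{z:E_zK^n_1\ge1-\eta\ \text{ for all }n\ge N\}.
$$
These sets are Borel. By Fatou's lemma, they cover the space of codes.

For a word $w$ of length $m$ and a nondecreasing function $h$ on the nonnegative integers, let $[w,h]$ be the set of codes that extend $w$ and satisfy
$$
x_{i+1}>h(x_i+|c_{i+1}|)\qquad\text{for all }i\ge m,\tag{9}
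$$
where $x_0=0$. These sets are nonempty. If $z\in[w,h]\cap[w',h']$ and $u$ is a sufficiently long initial word of $z$, then $[u,\max(h,h')]$ contains $z$ and lies in the intersection. So the sets $[w,h]$ form a base of a topology, a variant of the Hechler topology from set theory. It refines the product topology, because $[w,0]$ is the cylinder of $w$. From now on, "open", "dense" and "meagre" refer to this topology.

No nonempty open set is meagre. Indeed, given countably many dense open sets, we can choose nested basic sets inside a given open set so that the $n$th lies in the $n$th dense set and each word properly extends the previous one. The union of these words is a code. It belongs to all the chosen sets, since they are closed in the product topology.

By the Baire property (Appendix A.2), there are open sets $O_N$ such that
$$
W=\bigcup_N(O_N\mathbin{\triangle}D_N)
$$
is meagre. Call a word $w$ *good* if $[w,h]\subseteq O_N$ for some $h$ and $N$. For each good word fix such a pair $h_w,N_w$. The set $\bigcup_NO_N$ contains the complement of $W$, so it is dense. Hence every nonempty open set contains a code that begins with a good word.

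The *skeleton* of a word is obtained by replacing each type by its level. We assign ordinal ranks to skeletons, following the method of Baumgartner and Dordal [3]. The skeletons of good words have rank 0. A skeleton $s$ has rank at most $\alpha$ if, for some $r$ and infinitely many $x$, its extension $s(x,r)$ has rank less than $\alpha$.

**Lemma 3.**

1. *The empty skeleton has a rank.*
2. *For every nondecreasing $h$ there is $z^*\in[\emptyset,h]$ such that no code obtained from $z^*$ by replacing an initial word with another word belongs to $W$.*

*Proof.* Suppose that the empty skeleton has no rank. If $s$ has no rank, then for each $r$ only finitely many extensions $s(x,r)$ have a rank. For each $n$ there are finitely many skeletons whose session numbers and levels are all at most $n$. So we can choose a nondecreasing $h$, with $h(n)\ge n$, that has the following property: if $s$ is such a skeleton without a rank, $r\le n$ and $x>h(n)$, then $s(x,r)$ has no rank.

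Let $z\in[\emptyset,h]$. By (9), $|c_i|<x_i$ for all $i$. Induction on $i$, with $n=x_i+|c_{i+1}|$, shows that no initial word of $z$ has a ranked skeleton. Hence no code in $[\emptyset,h]$ begins with a good word. This contradiction proves the first assertion.

If two words $u,u'$ end with the same entry, replacing $u$ by $u'$ is a homeomorphism between their cylinders, since it maps each $[uv,h]$ onto $[u'v,h]$. Every replacement of an initial word has this form, because we can append the next entry to both words. There are countably many pairs $u,u'$. The preimages of $W$ under these maps therefore have a meagre union, which cannot cover $[\emptyset,h]$. $\square$

*A finite tree.* We grow a tree of skeletons depth first, starting from the empty skeleton. A node of rank 0 is a leaf, and we attach to it a good word with that skeleton.

At any other node $s$, choose $r$ such that infinitely many extensions $s(x,r)$ have smaller rank. Choose $m$ with
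$$
(1-p_r/2)^m\le\eta.\tag{10}
$$
Create $m$ such extensions as children of $s$, completing the subtree of each child before creating the next. When a child is created, let $\bar x$ be the largest session number used so far, or 0 if there is none. Choose its number $x$ so that
$$
x>\bar x,\qquad x>h_w(\bar x+r+1)\quad\text{for every word }w\text{ attached so far}.\tag{11}
$$
By induction on the rank, the tree is finite. Let $T$ be its number of nodes. Every node other than the root has its own session, and the order of these sessions in time is the reverse of the order of creation.

Let $h$ be the maximum of the functions $h_w$ over the attached words, and let $n$ be the maximum of the numbers $N_w$. Put $K=K^n$. Take $z^*\in[\emptyset,h]$ from Lemma 3. By (b), we can choose $i$ so large that the $i$th session number of $z^*$ exceeds all those in the tree, and the tail $\rho=(z^*)^{(i)}$ satisfies
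$$
E_\rho K_1\le\lambda+\eta.\tag{12}
$$

*Market's play.* *Market* first plays the sessions of $\rho$. He then processes the tree, using the following operation.

To *attempt* a type $c$ of level $r$, he runs its phases without conditioning, until one of them ends up. If all $r$ phases end down, he adds a phase of order $r+1$ that is conditioned to end up. He takes its schedule from Lemma 2 with $\varepsilon=\eta/T$. The lemma is applied to the conditional law of the past, given the outcomes (up or down) of all phases run since the end of $\rho$.

An attempt always produces a session of some type of level at most $r+1$. This type equals $c$ with probability $p_r$.

A node $s$ of length $i$ is *processed* as follows.

1. If $s$ is a leaf, it is *ready* with its attached word. Otherwise its children are processed in the order of time until one of them succeeds. Then $s$ is ready with that child's word, and the subtrees of the remaining children are skipped. If no child succeeds, $s$ fails.
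2. If $s$ is ready with a word $w$ and is not the root, *Market* attempts the $i$th type of $w$ in the session of $s$. The node *succeeds* if exactly this type is produced, and fails otherwise.

*Market* processes the root. After $\rho$, he keeps the price constant in every session in which no attempt is made.

*The two estimates.* There are at most $T$ attempts. By (12), fact (a) and Lemma 2, the whole play satisfies
$$
EK_1\le\lambda+2\eta.\tag{13}
$$

On the other hand, each processed node becomes ready with conditional probability at least $1-\eta$. This is clear for leaves. If it holds for the children of a node, then each child that is tried succeeds with conditional probability at least $p_r/2$, and (10) gives the claim for the node. In particular, the root becomes ready with probability at least $1-\eta$.

There are finitely many possible lists of outcomes of the phases run after $\rho$. Each list determines all the schedules used. Given the list, the phases are independent, and each is conditioned on its own outcome. So the conditional law of the path is $P_z$, where $z$ is a word followed by $\rho$. By the choice of $z^*$, we have $z\notin W$.

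Suppose that the root is ready with a word $w$. From the leaf of $w$ onwards, attempts were made only at this leaf and its ancestors, and all of them succeeded. Hence $z=wu\rho$, where $u$ records the attempts made earlier in time.

The nodes recorded in $u$ were created after $w$ was attached. The level produced at each of them exceeds the level in its skeleton by at most one. So (11) shows that the entries of $u$ satisfy (9) with the function $h_w$. The entries of $\rho$ satisfy it too, by the choice of $h$ and $\rho$. Thus
$$
z\in[w,h_w]\setminus W\subseteq O_{N_w}\setminus W\subseteq D_{N_w}.
$$
Since $n\ge N_w$, it follows that $E_zK_1\ge1-\eta$. Averaging over the lists of outcomes gives
$$
EK_1\ge(1-\eta)^2 .
$$
Together with (13), this yields $\lambda\ge1-4\eta$. For small $\eta$ this contradicts $\lambda<1$. $\square$

## 4 Conclusion

For continuous prices, every Borel inefficiency can be turned into an unbounded gain without risk of debt, provided that iterated limits of simple strategies are admitted. Theorem 1 also gives the exact capital needed for any nonnegative Borel payoff. It is an existence result and does not supply an algorithm.

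The iteration cannot be dropped. By Theorem 2, a property can hold almost surely in every efficient market and still fail to hold for typical price paths, in the sense of either Vovk or Perkowski and Prömel.

Two iterated limits suffice for the event $A$. We do not know whether two, or any fixed countable number, suffice for every Borel payoff. Our lower bounds use the Borel measurability of strategies, which is part of the standard definitions. Vovk [18] shows that the theory changes drastically without measurability.

## A Appendix

### A.1 Capacities

Let $\mathcal X$ be a Polish space. A function $\gamma$ from the subsets of $\mathcal X$ to $[0,\infty]$ is a *capacity* if it has the following properties.

1. If $H\subseteq H'$, then $\gamma(H)\le\gamma(H')$.
2. If $H_n\uparrow H$, then $\gamma(H_n)\to\gamma(H)$.
3. If $C$ is compact, then $\gamma(C)$ is finite and equals the infimum of $\gamma(U)$ over open $U\supseteq C$.

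Choquet's theorem [9, Theorem 30.13] states that every analytic set $H$, and hence every Borel set, satisfies
$$
\gamma(H)=\sup\{\gamma(C):C\subseteq H,\ C\text{ compact}\}.
$$

### A.2 Two properties of Borel sets

Let $\mathcal R$ be a Borel family of infinite subsets of $\mathbb N$. The Galvin–Prikry theorem [8] states that every infinite subset of $\mathbb N$ has an infinite subset $X$ such that either all infinite subsets of $X$ belong to $\mathcal R$, or none does.

In any topological space, every Borel set has the Baire property: its symmetric difference with some open set is meagre, that is, a countable union of nowhere dense sets [9, Section 8].
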